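# Self-Financed Sequential Tests and the Minimax Regret of Switching Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the minimax regret of $K$-armed bandits over $T$ rounds, against sequences of arms with $S$ switches, is of order $\min\{T,\sqrt{K(S+1)T}\}$, with no logarithmic factor. Rewards lie in $[0,1]$ and do not react to the player's actions, and regret is measured in expectation. One policy, which knows only $K$, attains this rate for all $S$ and $T$. The proof replaces time-uniform confidence bounds by sequential tests whose alarms are paid for by the rewards collected in raising them. Applications to abruptly changing and to drifting environments are given.

## I. Introduction

A player facing a changing environment must keep sampling arms that looked poor, and decide from samples of random size when to revise her opinion. Garivier [1] measured the cost of such random sample sizes with self-normalized deviation inequalities, including a discounted one for non-stationary bandits. This cost is logarithmic, and logarithms also separate the known upper and lower bounds on the regret. We prove that the optimal regret contains none.

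### A. Motivating Examples

*1) Tracking a sequence of arms.* Rewards $r_t(a)\in[0,1]$, for $t\ge1$ and $a\in\{1,\dots,K\}$ with $K\geq2$, are fixed in advance. At round $t$ the player draws an arm $A_t$ and observes only $r_t(A_t)$. Her regret against a sequence of arms $u=(u_t)$ is
$$R_T(u)=\mathbb E\sum_{t=1}^T\big(r_t(u_t)-r_t(A_t)\big).$$
A *switch* is a round $t\geq 2$ with $u_t\ne u_{t-1}$. If the number $S$ of switches is known, the policy Exp3.S of Auer et al. [2] has regret $O(\sqrt{K(S+1)T\log(KT)})$. The lower bound that follows from [2] has no logarithm. Audibert and Bubeck [3] closed this gap for $S=0$, but their bound for $S\geq1$ keeps a logarithm.

When $S$ is unknown, Marinov and Zimmert [4] showed that these rates cannot hold for all $S$ against an adversary who reacts to the player. For rewards fixed in advance, Qian and Wei [5] obtained near-optimal static and dynamic regret simultaneously for deterministic losses. Zhang [6] obtained all values of $S$ at once, up to logarithmic factors.

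*2) Changing environments.* Here the rewards are independent, with means $\mu_t(a)$, and $u_t$ is an arm of highest mean. Garivier and Moulines [7] analyzed discounted and sliding-window UCB policies for a known number of breakpoints, with gap-dependent constants. Auer, Gajane and Ortner [8] reached $O(\sqrt{K(S+1)T\log T})$ without knowing the number $S$ of breakpoints; see also [9]. In [10], [11], only changes of the best arm are counted, at the price of further logarithms.

### B. The Cost of Time Uniformity

For averages $\bar X_t$ with mean $\mu$ and rate function $I$, Theorem 1 of [1] bounds the probability that $tI(\bar X_t;\mu)\ge\delta$ for some $t\le n$ by $2e\lceil\delta\log n\rceil e^{-\delta}$. Inequalities of this type underlie both discounted policies [7] and change-point detectors [12]. By the Law of the Iterated Logarithm, false alarms can be kept rare only if $\delta$ grows with $n$. The regret bounds inherit this growth.

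### C. Self-Financed Tests

We do not try to make false alarms rare. In a bandit problem, the observations that favor an arm are also rewards. A test can therefore be designed so that every alarm, true or false, comes with a profit covering the cost of acting on it. This leads to a policy such that
$$R_T(u)\le C\sqrt{K(S+1)T}\tag{1}$$
for all rewards fixed in advance, all $T$, and all $u$ with at most $S$ switches. The constant $C$ is universal; it is large and we do not optimize it. To our knowledge, (1) is new even when $S$ is known and the rewards are piecewise stationary.

Several ingredients have earlier sources. Paying for exploration with gains over a reference learner appears in [5], [6]. Restarting a stationary learner after a multi-scale test is the scheme of [8], [9]. The first stage of our detector is Page's CUSUM statistic [13] with pauses, as in [14], and its second stage uses the polynomial weights of [3].

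Section II presents the detector (Theorem 1) and its multi-scale form (Theorem 2). Section III proves (1) as Theorem 3 and derives the minimax rates.

## II. Self-Financed Detection Inequalities

In this section, gains $y_t(a)\in[-1,1]$ are fixed in advance. At each step the player either samples one arm $a$, which reveals and earns $y_t(a)$, or abstains and earns $0$.

Let $h\ge16$ and $0<\rho\le1/h$. The *detector* $D(h,\rho)$ keeps a trial account $U_a$ and a main account $W_a$ for each arm, and a reserve $\Lambda$. They all start at zero and remain non-negative. Between steps, $\sum_aW_a^2\le Kh^2$. At each step, at most one of the following moves is drawn.

* **Trial of $a$**, with probability $1/(2K)$. An independent coin declares a *launch* with probability $\rho$. If $U_a>0$ or there is a launch, sample $a$ and set $U_a\leftarrow(U_a+y_t(a))^+$. If now $U_a\ge h$, *transfer* all of $U_a$ to $W_a$.
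* **Investment in $a$**, with probability $\mathbf 1\{W_a\ge1\}\,W_a^2/(2Kh^2)$. Sample $a$ and set $W_a\leftarrow W_a+y_t(a)$.

If after the move $\sum_aW_a^2>Kh^2$, every $W_a$ is replaced by $W_a'=W_a/(1+\theta W_a)$, where $\theta>0$ solves $\sum_aW_a'^2=Kh^2$. The *levy* $\sum_a(W_a-W_a')$ is added to $\Lambda$. Finally, if $\Lambda\ge Kh$, the detector raises an *alarm* and resets $\Lambda$ to zero.

**Theorem 1.** *(i) At all times, the total gain of the detector is at least $Kh$ times the number of alarms, minus the number of launches. Each step is a launch with conditional probability $\rho/2$.*

*(ii) Let $I$ be a fixed interval of at most $Kh^2/512$ steps such that $\sum_{t\in I}y_t(a)\ge16Kh$ for some arm $a$. Whatever its state at the beginning of $I$, the detector raises an alarm during $I$ with probability at least $3\rho h/5$.*

### A. Proof of Theorem 1

The total of the accounts, the reserve and the sums removed at alarms equals the gain, plus the corrections due to the positive part. Each correction is at most $1$ and leaves a trial account at zero. A trial account at zero is not used again until a launch. There are thus at most as many corrections as launches, which proves (i).

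For (ii), discard the beginning of $I$ up to a time at which the partial sums of $y_t(a)$, the empty one included, are minimal. Number the remaining steps $1,\dots,m$. The new partial sums satisfy $G_t\ge0$ and $G_m\ge16Kh$. Let $t_1$ be the first time at which $G_t\ge8Kh$.

*A transfer occurs.* Set
$$Z_t=\sum_{s\le t}y_s(a)\,\mathbf 1\{\text{move }s\text{ is a trial of }a\},$$
whether or not these trials lead to a sample. This walk has independent increments and is independent of the launch coins. The variable $Z_{t_1}$ has mean at least $4h$ and variance at most $m/(2K)\le h^2/1024$. Hence $Z_{t_1}\ge3h$ with probability at least $1023/1024$.

On this event, for each integer $i\in[0,2h]$, let $s_i-1$ be the last time before $t_1$ at which $Z\le i$. The times $s_i$ are trials of $a$, and they are distinct because the increments are at most $1$. Suppose that $s_i$ is a launch. By induction, until a transfer to $W_a$ occurs,
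$$U_a\ge Z_t-Z_{s_i-1}>0\qquad\text{after each step }t\in[s_i,t_1].$$
Since $Z_{t_1}-Z_{s_i-1}\ge h$, a transfer occurs by time $t_1$. There are at least $2h$ times $s_i$, so the time $\sigma$ of the first transfer to $W_a$ satisfies
$$P(\sigma\le t_1)\ge\tfrac{1023}{1024}\,(1-e^{-2\rho h})\ge0.86\,\rho h.\tag{2}$$

*A transfer leads to an alarm.* Condition on the past at time $\sigma\le t_1$, and consider $\Phi=Kh^2/W_a$. Just after the transfer, $\Phi\le Kh$, and later transfers decrease $\Phi$. A levy increases $\Phi$ by $\theta Kh^2$. This is at most the amount levied, because
$$\sum_b(W_b-W_b')=\theta\sum_bW_bW_b'\ge\theta Kh^2 .$$

Let $\Phi_t$ be the value at the end of step $t$. Let $\nu$ be the first $t\ge\sigma$ such that $\Phi_t>8Kh$ or $t=m$. At the beginning of each step $t\in(\sigma,\nu]$, we have $w=W_a\ge h/8\ge2$. Write $y=y_t(a)$, and let $d_t$ be the change in $\Phi$ due to an investment in $a$ at this step. Given the past,
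$$\mathbb E\,d_t=-\frac y2+\frac{y^2}{2(w+y)}\le-\frac y2+\frac8h,\qquad \mathbb E\,d_t^2=\frac{Kh^2y^2}{2(w+y)^2}\le128K .$$
The sum $M$ of the conditionally centered $d_t$ over $(\sigma,\nu]$ therefore satisfies $\mathbb EM^2\le128Km\le K^2h^2/4$. Thus $M<Kh$ with probability at least $3/4$.

Suppose that $M<Kh$ and that there is no alarm during $I$. The levies then total less than $Kh$. As $8m/h\le Kh/64$,
$$\Phi_\nu\le\big(3+\tfrac1{64}\big)Kh-\tfrac12(G_\nu-G_\sigma).$$
Since $G_\nu\ge0$ and $G_\sigma\le8Kh+1$, the right-hand side is below $8Kh$, so that $\nu=m$. But then $G_\nu-G_\sigma\ge8Kh-1$ and $\Phi_\nu<0$, which is impossible. An alarm therefore has conditional probability at least $3/4$, and (2) gives (ii). ∎

### B. Variants

The detector will only receive a random part of the rounds.

**Corollary 1.** *Let $I$ be a fixed set of rounds, each given to $D(h,\rho)$ independently with probability $p$. Assume that the detector receives no other round in the meantime. If $p|I|\le Kh^2/4096$ and $p\sum_{t\in I}y_t(a)\ge32Kh$ for some $a$, then from any state an alarm occurs with probability at least $\rho h/2$.*

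*Proof.* By Markov's inequality, more than $Kh^2/512$ rounds are received with probability at most $1/8$. By Chebyshev's inequality, their gains for arm $a$ sum to less than $16Kh$ with probability at most $2^{-20}$. Apply Theorem 1 conditionally on the rounds received. ∎

The right scale $h$ depends on the unknown frequency of the switches, and sharing the rounds equally between scales would cost a logarithm. Each scale therefore watches at low cost, and buys full use of the rounds with its own profits.

Let $n\ge64$ be a power of two and let $L=Kn^2$. The *test of size $n$* has levels $j=0,\dots,J$, where $J$ is the largest integer with $4^{-J}n\ge64$. Set
$$h_j=4^{-j}n,\qquad \ell_j=Kh_j^2/4096,\qquad q_j=2^{-j-1}.$$
Level $j$ has an integer *credit*, initially zero, and two detectors: a *tracker* $D(h_j,1/h_j)$ and a *scout* $D(q_jh_j,2/n)$. The product of the scout's parameters is $8^{-j}\le1$. If $q_jh_j<16$, the scout always abstains.

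Every round is first offered to level $J$. A level $j$ that is offered a round proceeds as follows.

1. If its credit is positive, the round is called *funded* and the credit decreases by one.
2. With probability $q_j$, the round is given to the scout. Otherwise it is given to the tracker if it is funded, and offered to level $j-1$ if it is not. If level $0$ passes a round on, the player abstains.
3. The level issues a *ticket* if the tracker raised an alarm in this round, and with probability $q_j$ if the scout did. Independently, it issues a *free* ticket with probability $2^j/L$.

Each ticket of level $j$, free or not, adds $8\ell_j$ to the credit of that level and $Kh_j$ to a common *pot*. The test *fires* when the pot reaches $20Kn$.

**Theorem 2.** *Fix $t_0\geq1$, and let $\tau$ be the minimum of $t_0$, $L$ and the firing round.*

*(i) The expected gain of the test up to round $\tau$ is at least*
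$$19Kn\,P(\text{the test fires by round }\tau)-3Kn.$$

*(ii) Fix a round $s$ and a sequence of arms $u$. Let $N$ be the number of maximal constant runs of $(u_t)_{s\le t\le\tau}$, with $N=0$ if $\tau<s$. For a universal constant $C_0\geq1$ and every $\varepsilon>0$,*
$$\mathbb E\sum_{t=s}^{\tau}y_t(u_t)\le C_0\Big(\varepsilon L+\frac{K\,\mathbb EN}{\varepsilon}\Big).$$

### C. Proof of Theorem 2

Let $M_j$ be the number of tickets of level $j$ up to round $\tau$, so that the final pot is $\Pi=\sum_jKh_jM_j$. A level issues at most two tickets per round, hence
$$\Pi\le23Kn.\tag{3}$$

For (i), apply Theorem 1(i) to every detector. An alarm of a tracker accounts for a gain $Kh_j$, the value of its ticket. An alarm of a scout accounts for $Kq_jh_j$, the expected value of its ticket. The remaining terms are as follows.

* Free tickets have expected total value at most $\sum_j2^jKh_j\le2Kn$.
* Scouts make at most $\sum_jq_jL/n\le Kn$ launches in expectation.
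* The tracker of level $j$ makes at most $8\ell_jM_j$ steps, hence at most $Kh_j\,\mathbb EM_j/1024$ launches in expectation.

The expected gain is thus at least $\frac{1023}{1024}\mathbb E\Pi-3Kn$, which proves (i).

For (ii), let all levels run until round $L$, even after firing. Let $O_j$ be the set of rounds offered to level $j$, and $F_j\subset O_j$ the set of funded ones. Write
$$\Gamma(E)=\sum_{t\in E\cap[s,\tau]}y_t(u_t),\qquad \pi=P(\tau\ge s)\le\mathbb EN .$$
The symbol $\lesssim$ hides universal constants.

In the first three steps we fix $j$, drop this index from $h_j,\ell_j,q_j$, and condition on the random draws of all other levels. The set $O_j$ depends only on higher levels, so it is then deterministic.

The *piece* starting at a round of $O_j$ consists of consecutive elements of $O_j$. It ends as soon as one of the following happens:

* the sum of its gains $y_t(u_t)$ reaches $64Kh$, in which case it is *good*;
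* it contains $\ell$ rounds;
* the next element of $O_j$ does not exist or has a different arm $u_t$.

A piece that is not good is *bad*. A piece is determined by its first round, $u$ is constant on it, and its partial sums are at most $64Kh+1$.

*Step 1: good pieces produce tickets.* Let $\delta=2^{-14}16^{-j}$. Given the past at the beginning of a good piece:

(a) it produces a ticket with probability at least $\delta$;

(b) with probability at least $1/2$, it produces a ticket or contains an unfunded round.

If the piece has more than $q\ell$ rounds, (a) is due to free tickets, since $q\ell\,2^j/L=2\delta$ and $1-e^{-2\delta}\geq\delta$. Otherwise $64Kh\le q\ell$, so that $qh\ge16$. Corollary 1 then applies to the scout with $p=q$, and gives a ticket with probability at least $q\,8^{-j}/2\ge\delta$.

For (b), note that until the first unfunded round, the tracker behaves as if the credit were unlimited. Corollary 1 applies to it with $p=1-q\ge1/2$.

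*Step 2: offered rounds.* We show that
$$\mathbb E\,\Gamma(O_j)\lesssim Kh\,(16^j\pi+\mathbb EN).\tag{4}$$
Cut $O_j\cap[s,L]$ into successive pieces. Let $g_k$ be the number of good pieces minus the number of bad ones among the first $k$. This walk is deterministic. Put $d=1/\delta+80\cdot4^j$. A *stretch* consists of the pieces between the first visits of $g$ to two consecutive non-negative multiples of $d$. We claim that, given the past, each stretch produces at least $20\cdot4^j$ tickets with probability at least $1/3$.

Measure heights from the beginning of the stretch. For $i=0,\dots,1/\delta-1$, mark the piece that follows the last visit to height $i$ within the stretch. A marked piece is good. It is followed within the stretch by at least $80\cdot4^j$ good pieces, and for every $k$, at least half of the next $k$ pieces of the stretch are good. By (a), some marked piece produces a ticket with probability at least $1-e^{-1}$. At the end of the first one that does, the credit is at least $7\ell$.

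For the $i$th good piece after it, let $\xi_i=1$ if this piece produces a ticket or contains an unfunded round, and $\xi_i=0$ otherwise. By (b), and because $e^{1/2}(1+e^{-2})/2<1$, the process $\exp\big(2\sum_{i\le m}(1/4-\xi_i)\big)$ is a supermartingale. By the maximal inequality, with probability at least $1-e^{-1}$,
$$\sum_{i\le m}\xi_i>\frac m4-\frac12\qquad\text{for all }m.$$
On this event, an induction on $k$ shows that all remaining rounds of the stretch are funded. Indeed, if this holds for the next $k$ pieces, then each $\xi_i=1$ among them is a ticket, and the credit after them is at least
$$7\ell+8\ell\Big(\frac k8-\frac12\Big)-k\ell=3\ell,$$
which funds the following piece. The stretch therefore produces at least $20\cdot4^j$ tickets. As $(1-e^{-1})^2>1/3$, the claim follows.

These tickets are worth $20Kn$, so the test has fired by the end of such a stretch. Let $\kappa$ be the number of pieces that end strictly before $\tau$. Given the past before round $s$, we obtain $P(g_\kappa\ge id)\le(2/3)^i$, and so $\mathbb E[g_\kappa^+\mathbf 1\{\tau\ge s\}]\le3d\pi$.

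Among these $\kappa$ pieces, at most $L/\ell=4096\cdot16^j$ have $\ell$ rounds. The other bad pieces end in distinct runs of $u$, so there are at most $N$ of them. Hence $\kappa\le g_\kappa+2(L/\ell+N)$. Since $\Gamma(O_j)\le(64Kh+1)(\kappa+1)\mathbf 1\{\tau\ge s\}$, inequality (4) follows.

*Step 3: funded rounds.* We show that
$$\mathbb E\,\Gamma(F_j)\lesssim Kh\;\mathbb E\big[N+M_j\mathbf 1\{\tau\ge s\}\big].\tag{5}$$
Start a piece at the first funded round from $s$ on, and interrupt it if it meets an unfunded round. Then start a new piece at the next funded round not yet covered, and so on. Each piece started by round $\tau$ contributes at most $64Kh+1$ to $\Gamma(F_j)$. There is no such piece if $\tau<s$.

Among these pieces, leaving the last one aside:

* at most $M_j$ are interrupted, since a new ticket is needed to resume;
* at most $M_j$ produce a ticket before they end or are interrupted;
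* at most $8M_j$ consist of $\ell$ funded rounds;
* at most $N$ are completed because the arm changes.

The number of bad pieces is thus at most $9M_j+N+1$. By (b), the expected number of good pieces is at most $2\,\mathbb E[(2M_j+1)\mathbf 1\{\tau\ge s\}]$. This proves (5).

*Step 4: combining the levels.* The event $\{t\in O_i\setminus F_i,\ t\le\tau\}$ is determined before level $i$ decides whether round $t$ goes to its scout. Hence, for $i\geq1$,
$$\mathbb E\,\Gamma(O_i)=\mathbb E\,\Gamma(F_i)+\frac{\mathbb E\,\Gamma(O_{i-1})}{1-q_i}.$$
Iterate this identity from $i=J$ down to $i=j+1$, and note that $\prod_i(1-q_i)\ge1/4$. Apply (4) at level $j$ and (5) at the levels above. With (3) and $\sum_{i\ge j}h_i\le2h_j$, we get for every level $j$
$$\mathbb E\sum_{t=s}^\tau y_t(u_t)=\mathbb E\,\Gamma(O_J)\lesssim Kh_j16^j\pi+Kn\pi+Kh_j\,\mathbb EN\lesssim\frac{L}{h_j}\,\pi+Kh_j\,\mathbb EN .$$
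If $\varepsilon\le1/n$, take $j=0$: the right-hand side is at most $2Kn\,\mathbb EN\le2K\,\mathbb EN/\varepsilon$. If $1/n<\varepsilon\le1/256$, take the level such that $h_j\le1/\varepsilon<4h_j$. If $\varepsilon>1/256$, the sum is at most $L\le256\,\varepsilon L$. ∎

## III. Application to Bandit Problems

We now run the test against a stationary learner, which is restarted whenever the test fires.

**Theorem 3.** *There is a universal constant $C$ with the following property. For every $K\ge2$, the policy below, which depends only on $K$, satisfies*
$$R_T(u)\le C\sqrt{K(S+1)T}$$
*for all rewards in $[0,1]$ fixed in advance, all $T\ge1$ and $S\ge0$, and all sequences $u$ with at most $S$ switches.*

### A. The Policy

Time is divided into *blocks*. A block of size $n$ starts a new test of size $n$ and a new copy of the learner described next. It ends when the test fires, or after $L=Kn^2$ rounds. The first block, and every block that follows a firing, has size $64$. Any other block has twice the size of its predecessor.

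The learner is the polynomial INF policy of [3]; see also [15]. It draws an arm $B_t$ with probabilities $p_t(a)=x_t(a)^{-2}$, starting from $x_1(a)=\sqrt K$. Given losses $\lambda_t(a)\in[0,1]$, it sets
$$\hat\lambda_t(a)=\frac{\lambda_t(a)\mathbf 1\{B_t=a\}}{p_t(a)},\qquad x_{t+1}(a)=x_t(a)+\eta\hat\lambda_t(a)-\theta_t .$$
Here $\eta=L^{-1/2}$, and $\theta_t\ge0$ is chosen so that $x_{t+1}$ is positive and $\sum_ax_{t+1}(a)^{-2}=1$.

At each round, the learner proposes $B_t$, and the test proposes an arm $A_t'$ or abstains. An independent fair coin $b_t\in\{0,1\}$ is then tossed. The policy plays $A'_t$ if $b_t=0$ and the test did not abstain, and plays $B_t$ otherwise. The learner and the test are fed with
$$\lambda_t(a)=b_t\big(1-r_t(a)\big),\qquad y_t(a)=(1-b_t)\,r_t(a)-b_t\,r_t(B_t).$$
The values they need, $\lambda_t(B_t)$ and $y_t(A'_t)$, are always observed.

### B. Proof of Theorem 3

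We first recall the analysis of the learner, because we need it at a stopping time. Let $\Psi_t=\sum_a1/x_t(a)$. Since $1/(x+v)\le1/x-v/x^2+v^2/x^3$ for $v\ge0$, adding $\eta\hat\lambda_t$ changes $\Psi$ by at most
$$-\eta\lambda_t(B_t)+\eta^2\sum_ap_t(a)^{3/2}\hat\lambda_t(a)^2 .$$
The last sum has conditional mean at most $\sum_a\sqrt{p_t(a)}\le\sqrt K$. Subtracting $\theta_t$ then increases $\Psi$ by at most $\theta_t\sum_ax_{t+1}(a)^{-2}=\theta_t$. Moreover, $\Psi_1=\sqrt K$, and the positivity of $x$ gives $\sum_t\theta_t\le\sqrt K+\eta\sum_t\hat\lambda_t(a)$. For every stopping time $\sigma\le L$ and every arm $a$, it follows that
$$\mathbb E\sum_{t\le\sigma}\big(r_t(a)-r_t(B_t)\big)=2\,\mathbb E\sum_{t\le\sigma}\big(\lambda_t(B_t)-\lambda_t(a)\big)\le2\Big(\frac{2\sqrt K}\eta+\eta L\sqrt K\Big)=6Kn.\tag{6}$$

*One block.* Condition on the past at the beginning of a block, and number its rounds from $1$. Let $\tau$ be its last round within the horizon $T$. The sequence $(b_t,B_t)$, continued virtually until round $L$, does not depend on the random draws of the test. Conditionally on this sequence, the gains $y_t(a)$ are fixed in advance, so Theorem 2 applies.

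The event $\{t\le\tau\}$ and both proposals are determined before $b_t$ is tossed. Averaging over $b_t$ shows two things. The quantity $r_t(A_t)-r_t(B_t)$ has the same conditional mean as the gain of the test at round $t$. The quantity $y_t(u_t)$ has conditional mean $\frac12(r_t(u_t)-r_t(B_t))$.

Let $s$ be the first switch of $u$ after round $1$ of the block, with $s=L+1$ if there is none. The variable $N$ of Theorem 2 is then the number of switches in rounds $2,\dots,\tau$. We bound the regret of the learner by (6) before round $s$, and by Theorem 2(ii) from round $s$ on. Subtracting the gain given by Theorem 2(i), the expected regret of the policy in the block is at most the expectation of
$$Kn\big(9-19\cdot\mathbf 1\{\text{the test fires}\}\big)+2C_0\Big(\varepsilon Kn^2+\frac{KN}\varepsilon\Big).\tag{7}$$

*All blocks.* Take $\varepsilon=\sqrt{K(S+1)/T}$. If $\varepsilon>1/(128C_0)$, then $R_T(u)\le T\le128\,C_0\,\varepsilon T$ and we are done. Otherwise $K\leq T$, and we bound the sum of (7) over all blocks on every trajectory.

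The numbers $N$ sum to at most $S$. A block of size $n>64$ follows a full block of $Kn^2/4$ rounds, so the numbers $Kn^2$ of these blocks sum to at most $4T$. For a block of size $64$, we have $2C_0\varepsilon Kn^2\le64K$.

Group the blocks into maximal series of sizes $64,128,\dots,n_*$. These sizes sum to less than $2n_*$. For a series that ends with a firing, the terms not yet counted sum to at most
$$18Kn_*-19Kn_*+64K\le0 .$$
Only the last series can end without a firing. It contributes at most $18Kn_*+64K$, with $n_*\le64+2\sqrt{T/K}$. Altogether,
$$R_T(u)\le36\sqrt{KT}+1216\,K+8C_0\,\varepsilon T+\frac{2C_0KS}\varepsilon\le(1252+10\,C_0)\sqrt{K(S+1)T}.\qquad∎$$

### C. Abruptly Changing and Drifting Environments

Assume now that the rewards are independent random variables in $[0,1]$, with deterministic means $\mu_t(a)$. Let
$$\bar R_T=\mathbb E\sum_{t=1}^T\Big(\max_a\mu_t(a)-\mu_t(A_t)\Big),\qquad V=\sum_{t=1}^{T-1}\max_a|\mu_{t+1}(a)-\mu_t(a)| .$$

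**Corollary 2.** *If some sequence of best arms has at most $S$ switches, the policy of Theorem 3 satisfies, for a universal constant $C'$,*
$$\bar R_T\le C'\min\Big\{\sqrt{K(S+1)T},\ \sqrt{KT}+(KV)^{1/3}T^{2/3}\Big\}.$$

*Proof.* Apply Theorem 3 conditionally on the rewards. Taking for $u$ a sequence of best arms gives the first bound, which also covers the case $V=0$. For the second, cut time into intervals of $m$ rounds, and let $u$ keep on each interval an arm that is best at its first round. This sequence has at most $T/m$ switches and loses at most $2mV$ to the best arms. Choose $m=\lceil(KT^2/V^2)^{1/3}\rceil$ and use $V\le T$. ∎

The rate $(KV)^{1/3}T^{2/3}$ is that of the lower bound of Besbes, Gur and Zeevi [16], valid for $1/K\le V\le T/K$. It was attained without logarithms in [17] when $V$ is known. Corollary 2 requires neither $V$, $S$ nor $T$.

**Corollary 3.** *Let $K\ge2$ and $0\le S<T$. The minimax value of $R_T(u)$, over rewards in $[0,1]$ fixed in advance and sequences with at most $S$ switches, is within universal constant factors of*
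$$\min\big\{T,\sqrt{K(S+1)T}\big\}.$$
*So is the minimax value of $\bar R_T$ over piecewise stationary environments with at most $S$ breakpoints.*

*Proof.* The upper bounds are Theorem 3, Corollary 2 and the trivial bound $T$. By Theorem 5.1 of [2] and its proof, for every $m\geq1$ there is a prior on stationary Bernoulli bandits under which every policy has expected regret at least $\frac1{20}\min\{m,\sqrt{Km}\}$ in $m$ rounds, against the arm of highest mean. Draw independent environments from this prior on $S+1$ consecutive intervals of $m=\lfloor T/(S+1)\rfloor$ rounds, and keep the last one until round $T$. The expected regret against the best arms is at least $\frac1{40}\min\{T,\sqrt{K(S+1)T}\}$, which bounds both minimax values from below. ∎

## References

[1] A. Garivier, "Informational confidence bounds for self-normalized averages and applications," *IEEE Information Theory Workshop*, 2013, arXiv:1309.3376.

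[2] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, 2002.

[3] J.-Y. Audibert and S. Bubeck, "Regret bounds and minimax policies under partial monitoring," *J. Mach. Learn. Res.*, vol. 11, 2010.

[4] T. Marinov and J. Zimmert, "The Pareto frontier of model selection for general contextual bandits," *NeurIPS*, 2021.

[5] J. Qian and C.-Y. Wei, "Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses," preprint, 2026 (cited from memory; not used in the proofs).

[6] M. Zhang, "Toward optimal switching regret for multi-armed bandits with oblivious adversary," preprint, 2026 (cited from memory; not used in the proofs).

[7] A. Garivier and E. Moulines, "On upper-confidence bound policies for switching bandit problems," *ALT*, 2011; see also arXiv:0805.3415.

[8] P. Auer, P. Gajane and R. Ortner, "Adaptively tracking the best bandit arm with an unknown number of distribution changes," *COLT*, 2019.

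[9] C.-Y. Wei and H. Luo, "Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach," *COLT*, 2021.

[10] J. Suk and S. Kpotufe, "Tracking most significant arm switches in bandits," *COLT*, 2022.

[11] Y. Abbasi-Yadkori, A. György and N. Lazić, "A new look at dynamic regret for non-stationary stochastic bandits," *J. Mach. Learn. Res.*, vol. 24, 2023.

[12] L. Besson, E. Kaufmann, O.-A. Maillard and J. Seznec, "Efficient change-point detection for tackling piecewise-stationary bandits," arXiv:1902.01575.

[13] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.

[14] T. Banerjee and V. Veeravalli, "Data-efficient quickest change detection in minimax settings," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[15] J. Zimmert and Y. Seldin, "Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits," *J. Mach. Learn. Res.*, vol. 22, 2021.

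[16] O. Besbes, Y. Gur and A. Zeevi, "Stochastic multi-armed-bandit problem with non-stationary rewards," *NIPS*, 2014.

[17] L. Wei and V. Srivastava, "Nonstationary stochastic multiarmed bandits: UCB policies and minimax regret," arXiv:2101.08980.
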